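# Sequential Sampling with Few LLMs: The Price of "Almost"

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker queries large language models (LLMs) until the posterior error of a binary classification is at most $\alpha$. Li et al. (2026) showed that two LLMs are asymptotically optimal when the library is fixed and $\alpha\to0$. We ask how much can be lost by keeping only the best $k$ LLMs of an arbitrary library, and we answer this question for linear costs and a symmetric prior. For every $k\ge2$ and every $\alpha\le(1+e^4)^{-1}$, the worst-case cost ratio is $1+\Theta(1/\sqrt{\log k})$, with absolute constants. Thus $\exp(\Theta(1/\varepsilon^2))$ LLMs are necessary and sufficient to guarantee a factor $1+\varepsilon$. The order of this exponent is unaffected by the confidence requirement, and the guarantee holds however large the library is. We also find the exact high-confidence price of using two LLMs: the worst-case ratio of the best pair converges to $11/4$.

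## 1. Introduction

A platform that classifies cases with LLMs makes two decisions. It first chooses which models to keep available. It then decides, case by case, which of them to query as evidence accumulates. Every retained model must be integrated and calibrated, so the platform would like to know what a short list can cost it.

Li et al. (2026) give two contrasting answers. An exactly optimal policy may query every available LLM. Yet for each fixed library, a policy that switches between two specialists has a cost ratio tending to one as the error tolerance vanishes. Neither result bounds the loss for an arbitrary library at a given tolerance. The first does not measure the value of the additional models. The second has a remainder whose constant depends on the library.

We study the *price of a $k$-LLM portfolio*, denoted $\Gamma_k(\alpha)$. It is the largest ratio, over all libraries, between the optimal cost with the best $k$ LLMs and the optimal cost with all of them. It is not evident that this price tends to one as $k$ grows. The confidence requirement is a hard threshold, so replacing a model by an almost identical one can leave the posterior just short of the threshold and force further queries.

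Our contributions are as follows.

- **Necessity.** At every tolerance $\alpha\le(1+e^4)^{-1}$, we construct libraries in which every $k$-LLM portfolio loses a fraction $\Omega(1/\sqrt{\log k})$ of the optimal cost.
- **Sufficiency.** We prove a matching upper bound. It requires no bound on the library size, the prices, or the likelihood ratios.
- **The case of two LLMs.** We show that $\Gamma_2(\alpha)\to11/4$. Libraries of three LLMs already approach this value.

### 1.1 Related Literature

Our model is the linear-cost case of Li et al. (2026). We use their sign-based switching rule, and our first construction develops their idea of tuning an LLM so that its output lands exactly on a stopping boundary. The model belongs to the literature on sequential testing and experiment design (Wald 1945, Chernoff 1959, Naghshvar and Javidi 2013). Vershinin et al. (2025) establish asymptotic optimality with heterogeneous action costs for a fixed action set, and Gan et al. (2021) analyze greedy approximation algorithms. We instead restrict the number of distinct actions and seek guarantees that are uniform over action sets.

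Work on LLM orchestration includes static query allocation (Dean et al. 2026) and the depth of cascades. Bouchard (2026) finds empirically that cascades of more than two models add little accuracy. Our policies may query a model repeatedly, and our results concern the worst case.

A deterministic analogue of our question asks how well an integer program can be approximated with few nonzero variables (Chirkov et al. 2020, Kuhlmann et al. 2024). Kuhlmann et al. obtain errors that decrease exponentially with the permitted support. The decay here is far slower, because an adaptive policy can need different models on different histories.

Our upper bound simulates some experiments with others through a Brownian motion. This is a form of Skorokhod embedding (see Obłój 2004), whose connection with information costs was developed by Morris and Strack (2019). Li and Liu (2026) obtain exact sequential simulation of general experiments at Kullback–Leibler conversion rates, with a square-root remainder. We do not claim the simulation principle as new. We prove a binary version with absolute constants and combine it with a boundary estimate and a multiscale construction. Finally, our capped information rates follow the familiar use of truncated means, as in stochastic knapsack (Dean et al. 2008), and the constant $11/4$ involves a two-box search problem of the kind studied by Matula (1964).

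### 1.2 Organization

Section 2 defines the model and the price $\Gamma_k(\alpha)$. Section 3 gives the lower bound, Section 4 treats two LLMs, and Section 5 gives the matching upper bound. Section 6 concludes. All proofs are in the appendix.

## 2. Model

The unknown ground truth $\theta\in\{A,B\}$ has a symmetric prior. A *library* is a finite set of LLMs. A query to LLM $j$ has price $c_j>0$ and returns the correct label with probability $\gamma_{j,\theta}\in(1/2,1)$, independently of the past given $\theta$. A linear waiting penalty is included by adding its expectation per query to $c_j$.

### 2.1 Evidence and Policies

Let $L_t$ be the posterior log-odds of $A$ after $t$ queries. We call it the *state*. A query to $j$ changes the state by $\ell_j$, which equals $u_j$ after output $A$ and $-d_j$ after output $B$, where
$$u_j:=\log\frac{\gamma_{j,A}}{1-\gamma_{j,B}},\qquad d_j:=\log\frac{\gamma_{j,B}}{1-\gamma_{j,A}}.$$
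Conversely, increments $(u,d)$ determine the accuracies
$$\gamma_A=\frac{1-e^{-d}}{1-e^{-u-d}},\qquad \gamma_B=\frac{1-e^{-u}}{1-e^{-u-d}}.\tag{1}$$
These lie in $(1/2,1)$ whenever $u=d>0$ or $\min\{u,d\}\ge\log2$, which covers every LLM that we construct. The information rates are $I_{j,A}:=\mathbb E_A\ell_j$ and $I_{j,B}:=-\mathbb E_B\ell_j$. Subscripts on $\mathbb P$ and $\mathbb E$ condition on $\theta$.

Throughout,
$$0<\alpha\le\bar\alpha:=\frac1{1+e^4},\qquad H:=\log\frac{1-\alpha}{\alpha}\ge4,\qquad h:=\log\frac1\alpha.$$
A policy chooses LLMs adaptively, possibly at random, and stops at $\tau:=\inf\{t:|L_t|\ge H\}$. At state $x$, the probabilities of $A$ and $B$ are $p(x):=1/(1+e^{-x})$ and $q(x):=1-p(x)$.

### 2.2 The Objective: The Price of a Small Portfolio

A *portfolio* is a nonempty subset $S$ of the library. Let $V_S(x)$ be the least expected total price of stopping from state $x$ using only $S$. Write $V(x)$ when the whole library is available.

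**Definition 1.** The price of a $k$-LLM portfolio is
$$\Gamma_k(\alpha):=\sup_{\text{libraries}}\ \min_{|S|\le k}\ \frac{V_S(0)}{V(0)}.$$

The portfolio is chosen with full knowledge of the library and of $\alpha$, and it is then operated optimally. Any loss is therefore due to its size alone.

## 3. Near-Optimal Policies May Need Exponentially Many LLMs

**Theorem 1 (Lower bound).** *There is an absolute constant $C_1>0$ such that, for all $\alpha\le\bar\alpha$ and $k\ge2$,*
$$\Gamma_k(\alpha)\ge1+\frac{C_1}{\sqrt{\log k}}.$$

The construction uses two kinds of LLMs. There are $n$ weak *probes*, whose increments are of order $s\asymp n^{-1/2}$ and are linearly independent over the rationals. Querying each probe once leads to one of $2^n$ distinct states. We call those near zero *keys*. Each key has its own *finisher*, an LLM whose two outputs move that key exactly to the two boundaries. Prices are set so that probing and then using the matching finisher costs exactly one in expectation.

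A mismatched finisher leaves the state inside the continuation region with constant probability. However small the shortfall is, clearing it costs order $s$, because the next probe may move in the wrong direction. A small portfolio must therefore either pay this amount or steer the state to one of its own keys. We show that no policy reaches a specified key with probability above $e^{-\Omega(n)}$ before the evidence drifts away. Taking $n\asymp\log k$ gives the theorem.

## 4. The Price of Two LLMs

### 4.1 A Capped Benchmark

Li et al. (2026) select the specialist for $\theta$ by minimizing $c_j/I_{j,\theta}$. This choice has no uniform guarantee. If we add to any library an LLM with $u=d=R$ and price $\sqrt R$, it becomes both specialists for large $R$, although $V(0)$ stays bounded. The rate $I_{j,\theta}$ gives credit for evidence far beyond the boundary.

We therefore cap the rates. Define
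$$J_{j,\theta}:=\min\{I_{j,\theta},\,\gamma_{j,\theta}h\},\qquad \hat\kappa_\theta:=\min_j\frac{c_j}{J_{j,\theta}},\qquad \bar\kappa:=\frac{\hat\kappa_A+\hat\kappa_B}2.$$

**Definition 2 (Capped sign policy).** Let LLMs $a$ and $b$ attain $\hat\kappa_A$ and $\hat\kappa_B$. Query $a$ when $L_t\ge0$ and $b$ otherwise.

**Proposition 1.** *For every library, $V(0)\ge(h-1)\bar\kappa$. The capped sign policy costs at most $4(h+1)\bar\kappa\le7V(0)$ from state zero, and at most $4(3h+2)\bar\kappa\le19V(0)$ from any state.*

This policy serves as a fallback in both of the remaining theorems.

### 4.2 The Exact High-Confidence Price

**Theorem 2 (Price of two LLMs).** $\displaystyle\lim_{\alpha\to0}\Gamma_2(\alpha)=\frac{11}4.$

The constant is $2+3/4$. The term $2$ arises when one decisive output supplies almost all of the required evidence, so that a specialist must produce two such outputs. The term $3/4$ is the cost of querying the wrong specialist while the truth is still unclear. Its value comes from the requirement that accuracies exceed $1/2$. A third, inexpensive LLM can remove both losses: it identifies the likely truth and supplies the missing evidence.

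Theorem 2 is consistent with the asymptotic optimality of two specialists, because its worst-case library changes with $\alpha$.

## 5. The $k$-LLM Policy

**Theorem 3 (Upper bound).** *There is an absolute constant $C_2$ such that, for all $\alpha\le\bar\alpha$ and $k\ge2$,*
$$\Gamma_k(\alpha)\le1+\frac{C_2}{\sqrt{\log k}}.$$

To describe the policy, normalize the optimal cost to be of order one, and call an LLM *cheap* if its price is at most $\varepsilon^2$. An optimal policy makes only $O(\varepsilon^{-2})$ other queries in expectation. It may make arbitrarily many cheap queries, and their outputs may direct it to arbitrarily many expensive models.

We replace all cheap LLMs by one synthetic LLM with a price of order $\varepsilon^2$. The synthetic LLM can simulate the cheap ones, and two cheap specialists can simulate it in turn. Each simulation leaves only part of one query unused, so errors do not accumulate. This unused evidence may leave the posterior short of a boundary, and we show that the shortfall can be cleared at expected cost $O(\varepsilon)$.

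An optimal policy for the new library is a binary tree of expected depth $O(\varepsilon^{-2})$. To bound its actual depth, we double $\varepsilon$ whenever a query allowance runs out. Each new phase is at most a quarter as likely as the preceding one, has about twice the loss, and has about a quarter of the depth. The total loss is $O(\varepsilon)$ and the total depth is $O(\varepsilon^{-2})$, so the tree contains $\exp(O(\varepsilon^{-2}))$ LLMs.

Theorems 1 and 3 together determine the required portfolio size.

**Corollary 1.** *As $\varepsilon\to0$, the least $k$ with $\Gamma_k(\alpha)\le1+\varepsilon$ is $\exp(\Theta(1/\varepsilon^2))$, uniformly over $\alpha\le\bar\alpha$.*

## 6. Conclusion

Two well-chosen LLMs are always within a constant factor of the full library, and the worst-case factor tends to $11/4$ at high confidence. Larger portfolios close the gap at the exact order $1/\sqrt{\log k}$. A stricter confidence requirement does not improve this order.

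These are worst-case statements, and the libraries in Theorem 1 are finely tuned. We have not optimized $C_1$ and $C_2$, and we do not claim an efficient algorithm for finding the portfolio in Theorem 3. Our upper bounds use linear waiting costs. Their extension to strictly convex penalties remains open.

---

# Appendix

The letter $C$ denotes a positive absolute constant that may change between occurrences. We use the following standard facts.

- Under any policy, $e^{-L_t}$ is a $\mathbb P_A$-martingale and $q(L_t)$ is a $\mathbb P$-martingale.
- A nonnegative supermartingale $M$ satisfies $\mathbb P(\sup_tM_t\ge z)\le\mathbb EM_0/z$ (Ville's inequality).
- A Markov decision problem with nonnegative costs and finitely many actions has an optimal deterministic stationary policy (Strauch 1966).

Statements under $A$ have mirror images under $B$, which we use without comment.

## A. Supporting Results

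Define $r_j:=u_j+d_j$ and $\sigma_j:=\min\{r_j,1\}$.

**Lemma A.1.** *Every LLM satisfies the following, with its index suppressed.*

1. $I_\theta\ge\sigma^2/13$ *and* $\mathbb E_Ae^{-\ell/2}\le1-\sigma^2/50$.
2. $I_A\le u\le I_A/\gamma_A+1$. *If $r\le1$, then $I_\theta\le\sigma^2$.*
3. $|1/I_A-1/I_B|\le C$.

*Proof.* Write $\gamma_A=(1+v)/2$ and $\gamma_B=(1+w)/2$. Then $r/2=\operatorname{artanh}v+\operatorname{artanh}w$, so $\tanh(r/2)\le v+w\le r/2$. The total variation distance between the two output laws is $\nu=(v+w)/2$, and hence $\sigma/5\le\nu\le r/4$. Part 1 follows from Pinsker's inequality $I_\theta\ge2\nu^2$ and the Hellinger bound $1-\mathbb E_Ae^{-\ell/2}\ge\nu^2/2$.

For part 2, use $I_A=\gamma_Au-(1-\gamma_A)d$, the bound $d\le-\log(1-\gamma_A)\le\gamma_A/(1-\gamma_A)$, and the identity $I_A+I_B=\nu r$.

Part 3 follows from part 1 when $r\ge1$. When $r<1$,
$$I_A-I_B=\log\frac{1-v^2}{1-w^2}+(v-w)\frac r2=(w^2-v^2)+(v^2-w^2)+O(r^4)=O(r^4),$$
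while $I_AI_B\ge r^4/169$. $\square$

**Lemma A.2 (Query counts).** *For any threshold $H>0$ and any policy started at $x\in(-H,H)$, the number $N_j$ of queries to $j$ satisfies*
$$\mathbb E_AN_j\le\frac{H-x+2}{I_{j,A}}+\frac1{\gamma_{j,A}}.$$
*In particular, $\mathbb E\tau<\infty$.*

*Proof.* Put $m=H+u_j$. Let $\varphi(y)=y$ for $y\le m$ and $\varphi(y)=m+1-e^{m-y}$ for $y>m$. This is a convex function of $e^{-y}$, so no query lowers $\varphi(L)$ in $\mathbb P_A$-expectation. A query to $j$ made below $H$ raises it by exactly $I_{j,A}$ in expectation. Since $\varphi\le m+1$, monotone convergence gives $I_{j,A}\mathbb E_AN_j\le H+u_j+1-x$. Now apply Lemma A.1(2). $\square$

## B. Omitted Proofs in Section 3

Let $f(x):=x\tanh(x/2)=x(p(x)-q(x))$. This function is even and increases on $[0,\infty)$. It satisfies $|f'(x)|\le|x|$, and $x^2/3\le f(x)\le x^2/2$ for $|x|\le1$.

Fix an integer $n\ge1$ and set
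$$\beta:=\frac1{1250},\qquad s:=\frac{\beta}{10\sqrt n}.$$
Choose $s_1,\dots,s_n\in[s,2s]$ linearly independent over $\mathbb Q$. Let $\mathcal Y$ consist of the sums $\sum_{i\le t}\pm s_i$, with $1\le t\le n$, that lie in $[-\beta,\beta]$. Those with $t=n$ are the *keys*. The library contains:

- for each $i$, a *probe* with increments $(s_i,s_i)$ and price $f(s_i)$;
- for each $y\in\mathcal Y$, a *finisher* with increments $(H-y,H+y)$ and price $1-f(y)+\beta s\,\mathbf 1\{y\text{ is not a key}\}$.

Every finisher costs at least $1/2$. Probe $i$ has information rate $f(s_i)$ under both hypotheses. Moreover, $f(L_t)$ is the conditional expectation of $L_t(\mathbf 1\{\theta=A\}-\mathbf 1\{\theta=B\})$ given the history. Wald's identity therefore shows that, if only probes are used up to a stopping time $T\le\tau$,
$$\mathbb E[\text{price paid up to }T]=\mathbb Ef(L_T).\tag{B.1}$$

### B.1 Supporting Results

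**Lemma B.1.** $V(0)\le1+\beta s/4$.

*Proof.* Query probes $1,2,\dots$ in order until $|L|>\beta/2$ or all $n$ have been used. At this time $T$ we have $L_T\in\mathcal Y$, because $2s\le\beta/2$. The finisher for $L_T$ ends the test after either output. By (B.1), the expected cost is $1+\beta s\,\mathbb P(L_T\text{ is not a key})$. By Markov's inequality, this probability is at most
$$\frac{\mathbb Ef(L_T)}{f(\beta/2)}\le\frac{2ns^2}{\beta^2/12}<\frac14.\qquad\square$$

**Lemma B.2 (Cost of a shortfall).** *For $0<z\le1/4$, we have $V(\pm(H-z))\ge\max\{z,s\}/250$.*

*Proof.* By symmetry, consider the upper boundary. Put $Z(x)=q(x)/\alpha-1$ and $g=[Z(1-Z)]^+/27$. The function $g$ vanishes on the stopping region.

We claim that no query lowers $g$ in expectation by more than its price. This is clear for finishers and at states where $g=0$. Where $g>0$, we have $q<2\alpha$, so probe $i$ changes the martingale $Z$ by at most $2(e^{s_i}-1)\le3s_i$. The expected decrease of $g$ is then at most $9s_i^2/27\le f(s_i)$. This proves the claim, and hence $V\ge g$.

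For $z\le1/4$ we have $z/2\le Z(H-z)\le1/3$, so $V(H-z)\ge z/81$. It remains to treat $z<s$. The first query is either a finisher, which costs at least $1/2$, or a probe. With probability at least $1/3$, a probe moves the state to a distance in $[s,3s]$ below $H$. In both cases the expected cost is at least $s/243$. $\square$

**Lemma B.3 (Keys are hard to reach).** *There is an absolute constant $C$ such that the following holds when $k\ge2$ and $n\ge C\log k$. Any rule that starts at zero and queries probes forever visits a given set of at most $k$ keys with probability at most $1/4$.*

*Proof.* We work under $A$; the other case is symmetric. Let $\lambda=5000/\beta^2$ and $t_0=\lambda n=50/s^2$. By Lemma A.1(1), $e^{-L_t/2}$ is a supermartingale whose mean at time $t_0$ is at most $(1-4s^2/50)^{t_0}\le e^{-4}$. Ville's inequality gives
$$\mathbb P_A(L_t\le\beta\text{ for some }t\ge t_0)\le e^{\beta/2-4}<1/8.\tag{B.2}$$

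Now fix a key $y=\sum_i\omega_is_i$, where $\omega\in\{-1,1\}^n$. Let $z_i(t)$ be the number of $A$ outputs minus the number of $B$ outputs from probe $i$, and put $D_t=\sum_i|z_i(t)-\omega_i|$. Then $D_0=n$. By linear independence, $L_t=y$ exactly when $D_t=0$.

Each query changes $D_t$ by $\pm1$, and the conditional probability of a decrease is at most $(1+s)/2$. The conditional mean of $e^{-(D_{t+1}-D_t)/\lambda}$ is therefore at most
$$\cosh(1/\lambda)+s\sinh(1/\lambda)\le e^{\zeta},\qquad\text{where }\zeta:=\frac1{2\lambda^2}+\frac s\lambda.$$
Ville's inequality for $e^{-D_t/\lambda-\zeta t}$ yields
$$\mathbb P_A(L_t=y\text{ for some }t\le t_0)\le e^{-n/\lambda+\zeta t_0}=\exp\Big(-\frac n{2\lambda}+\frac{\beta\sqrt n}{10}\Big).$$
This is at most $1/(8k)$ when $C$ is large enough. A union bound and (B.2) complete the proof. $\square$

### B.2 Proof of Theorem 1

Take $n=\lceil C\log k\rceil$ as in Lemma B.3, and consider any policy for a portfolio $S$ with $|S|\le k$. Let $T$ be the number of probes used before the policy first selects a finisher or stops, and write $x=L_T$. Let $\mathcal E$ be the event that $x$ is a key and the policy selects its finisher. The portfolio contains finishers for at most $k$ keys. Extending the probing rule arbitrarily after $T$, we obtain $\mathbb P(\mathcal E)\le1/4$ from Lemma B.3.

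Let $R$ be the conditional expected cost after time $T$. We claim that
$$f(x)+R\ge1+\beta s\,\mathbf 1_{\mathcal E^c}.\tag{B.3}$$
If the test has stopped, then $f(x)\ge f(4)>2$. Otherwise, let $y$ index the selected finisher. There are three cases.

**Case 1: $x=y$.** The price of the finisher gives (B.3).

**Case 2: $|x|\ge1/8$.** Then $f(x)-f(y)\ge1/192-\beta^2/2\ge\beta s$.

**Case 3: $|x|<1/8$ and $x\ne y$.** Put $z=|x-y|\le1/4$. By (1), each output has probability at least $q(1/8)(1-e^{-3})>2/5$. One of the outputs leads to $H-z$ or to $-H+z$. By Lemma B.2, the expected cost after the finisher is at least $2\beta\max\{z,s\}$. Also $f(y)-f(x)\le\beta z$, because either $|x|\ge|y|$ or both points lie in $[-\beta,\beta]$. This gives (B.3).

By (B.1) and (B.3), $V_S(0)\ge1+3\beta s/4$. Lemma B.1 now gives
$$\frac{V_S(0)}{V(0)}\ge1+\frac{\beta s}4=1+\frac{\beta^2}{40\sqrt n}.\qquad\square$$

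## C. Omitted Proofs in Section 4

The specialists $a$ and $b$ may coincide. In that case we count the queries made in the two roles separately. Lemma A.2 and the definition of $J$ show that every policy started at $x$ satisfies
$$c_a\mathbb E_AN_a\le\hat\kappa_A(2h+2-x),\qquad c_b\mathbb E_BN_b\le\hat\kappa_B(2h+2+x).\tag{C.1}$$

### C.1 Proof of Proposition 1

Let $\psi(x)=\min\{\log(1+e^x),h\}$. The cap is inactive below $H$. Consider a query to $j$ under $A$. The expected increase of $\psi$ is at most $\gamma_{j,A}h$, since output $B$ lowers $\psi$. It is also at most $I_{j,A}$, since $\log(1+e^x)=x+\log(1+e^{-x})$ and the last term is concave in $e^{-x}$.

Ville's inequality gives $\mathbb P_A(L_\tau\le-H)\le e^{-H}$. Thus every policy started at zero satisfies
$$\sum_jJ_{j,A}\,\mathbb E_AN_j\ge(1-e^{-H})h-\log2\ge h-1.$$
Its cost under $A$ is at least $(h-1)\hat\kappa_A$. Averaging with the bound under $B$ gives $V(0)\ge(h-1)\bar\kappa$.

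The capped sign policy queries $a$ only when $A$ has posterior probability at least $1/2$. From state $x$, therefore, $\mathbb EN_a\le2p(x)\mathbb E_AN_a$, and similarly $\mathbb EN_b\le2q(x)\mathbb E_BN_b$. Both cost bounds follow from (C.1). The constants $7$ and $19$ follow from $h\ge4$. $\square$

### C.2 Proof of Theorem 2

**Upper bound.** Let $K=\log h$, and take $\alpha$ small enough that $3K<H$. We use $a$ and $b$ in three stages, stopping whenever $|L|\ge H$. Call a query *aligned* if it goes to $a$ under $A$ or to $b$ under $B$. By (C.1), aligned queries cost at most $(2h+2)\bar\kappa$ in expectation.

*Stage 1, when $u_a<3K$ or $d_b<3K$.* Suppose that $u_a<3K$; the other case is symmetric. Query $a$ until $|L|\ge2K$. By Lemmas A.1 and A.2, this takes at most $CK/\sigma_a^2$ queries in expectation, and $c_a\le\hat\kappa_AI_{a,A}\le3K\sigma_a^2\hat\kappa_A$. The stage costs at most $CK^2\bar\kappa$.

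*Stage 1, when $u_a,d_b\ge3K$.* Give $a$ and $b$ alternating turns, choosing the first by a fair coin. On its turn, $a$ is queried with probability $1/(2\gamma_{a,A})$, and $b$ with probability $1/(2\gamma_{b,B})$. End the stage at the first *hit*, meaning an output $A$ from $a$ or an output $B$ from $b$.

Under $B$, each turn of $b$ gives a hit with probability $1/2$, so $a$ has at most $3/2$ turns in expectation. Each such turn has expected cost $c_a/(2\gamma_{a,A})\le h\hat\kappa_A/2$. Together with the mirror bound, this shows that unaligned queries in this stage cost at most $\frac34h\bar\kappa$.

Under $A$, the probability of a hit from $b$ is at most $\frac32e^{-3K}$, and the probability that $L$ ever falls to $-K$ is at most $e^{-K}$. Outside these events, the stage ends with $L\ge2K$. The mirror statement holds under $B$.

*Stage 2.* If $L\ge2K$, query $a$ for as long as $L\ge K$. If $L\le-2K$, query $b$ for as long as $L\le-K$. Otherwise skip this stage. At each query, the posterior odds that it is unaligned are at most $e^{-K}$. Unaligned queries in this stage thus cost at most $e^{-K}(2h+2)\bar\kappa$.

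*Stage 3.* If the test has not ended, use the capped sign policy. By Ville's inequality for $q(L_t)$, a state of at least $2K$ later falls below $K$ with probability at most $q(2K)/q(K)\le2e^{-K}$. Stage 3 is therefore reached with probability at most $Ce^{-K}=C/h$. By Proposition 1, it contributes at most $C\bar\kappa$.

The total cost is at most $(\frac{11}4h+CK^2)\bar\kappa$. Dividing by $(h-1)\bar\kappa$ gives $\limsup_{\alpha\to0}\Gamma_2(\alpha)\le11/4$.

**Lower bound.** Now let $K=H^{1/4}$, and consider the following library as $H\to\infty$.

| LLM | $u$ | $d$ | Price |
|---|---|---|---|
| 1 | $H-K$ | $\log2$ | $1$ |
| 2 | $\log2$ | $H-K$ | $1$ |
| 3 | $1$ | $1$ | $H^{-1/2}$ |

A hit is an output $A$ from LLM 1 or an output $B$ from LLM 2. By (1), LLM 1 hits with probability $\gamma>1/2$ under $A$, where $\gamma\to1/2$, and with probability $o(1)$ under $B$. LLM 2 is its mirror image.

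With the full library, query LLM 3 until $|L|\ge2K$. This costs $O(K/\sqrt H)=o(1)$. Then query LLM 1 if $L>0$, and LLM 2 otherwise, up to $\lfloor K\rfloor$ times. Any hit ends the test, and the expected cost of these queries is at most $2+Ke^{-2K}$. With probability at most $2^{-\lfloor K\rfloor}+e^{-2K}$ there is no hit, and we finish with LLM 3 at cost $O(\sqrt H)$. Hence $V(0)\le2+o(1)$.

A portfolio without LLM 2 has $\hat\kappa_B\ge H^{-1/2}$, so its cost tends to infinity by Proposition 1. The same holds without LLM 1.

It remains to consider a deterministic optimal policy for $\{1,2\}$. Extend it beyond $\tau$, and let $T_1<T_2$ be the times of its first two hits. Fix $n$. For large $H$, the test cannot end within $2n$ queries without two hits, so
$$\tau\ge\min\{T_1,n\}+\min\{T_2-T_1,n\}.$$
If the first $t$ queries on the path with no hits include $i$ queries to LLM 1, then
$$\mathbb P(T_1>t)=\tfrac12\big(2^{-i}+2^{-(t-i)}\big)+o(1).$$
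The main term is at least $2^{-m}$ for $t=2m$ and at least $\frac342^{-m}$ for $t=2m+1$. These bounds sum to $7/2$ over $t\ge0$. Also $\mathbb P(T_2-T_1>t)\ge(1-\gamma)^t\to2^{-t}$, and these limits sum to $2$.

Letting $H\to\infty$ and then $n\to\infty$ gives $\liminf V_{\{1,2\}}(0)\ge11/2$. Therefore $\liminf_{\alpha\to0}\Gamma_2(\alpha)\ge11/4$. $\square$

## D. Omitted Proofs in Section 5

Scale the prices so that $V(0)=1/19$. By Proposition 1, the capped sign policy then costs at most one from every state.

We use auxiliary problems with two extra features. A policy may *quit* at cost one, and an LLM may have an unobserved price that depends on $\theta$. These are still Markov decision problems with state $L$. Some procedures below may continue after the state first leaves $(-H,H)$. Stopping them at that time makes them admissible and cannot increase their cost.

### D.1 Clearing a Shortfall

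**Lemma D.1.** *Suppose that LLM $j$ has price at most $\varepsilon^2$ under both hypotheses. Let $R_j(x)$ be the optimal cost when only $j$ and quitting are available. Then*
$$R_j(\pm(H-y))\le C\varepsilon(1+y/\sigma_j),\qquad 0<y<2H.$$

*Proof.* Since $R_j\le1$, we may assume $\varepsilon<1$. By symmetry, take $x=H-y$, and write $\sigma=\sigma_j$. We have $q(x)(H+x)=q(x)(2x+y)\le1+y$. By Lemmas A.1 and A.2, querying $j$ until the test ends takes at most $C(1+y)/\sigma^2$ queries in expectation. Thus
$$R_j(H-y)\le\min\{1,\ C\varepsilon^2(1+y)/\sigma^2\}.\tag{D.1}$$
This proves the lemma if $\sigma=1$.

Suppose that $\sigma=r_j<1$, and put $w=\min\{1,\sigma/\varepsilon\}\ge\sigma$. Then
$$R_j(H-y)\le C\varepsilon y/\sigma\qquad\text{for }y\ge w.\tag{D.2}$$
This follows from the first bound in (D.1) if $\sigma\le\varepsilon$, and from the second if $\sigma>\varepsilon$.

For $y<w$, query $j$ until the first time $T$ at which the state leaves $(H-w,H)$. Consider the martingale $Z_t=q(L_t)/\alpha-1$. The function $q/\alpha-1$ vanishes at $H$, and on $[H-2,H+1]$ its derivative lies in $[-C,-1/C]$. Hence $Z_0\le Cy$ and $-C\sigma\le Z_T\le Cw$, and $Z_T\ge w/C$ after a lower exit. Optional stopping gives $\mathbb E|Z_T|\le C(y+\sigma)$, so
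$$\mathbb P(\text{lower exit})\le C(y+\sigma)/w,\qquad \mathbb EZ_T^2\le Cw(y+\sigma).$$

Each output has probability at least $1/(2e)$, and the two successor states differ by $\sigma$. Every increment of $Z$ therefore has conditional variance at least $\sigma^2/C$. It follows that $\mathbb ET\le Cw(y+\sigma)/\sigma^2$. Since $\varepsilon w\le\sigma$, these queries cost at most $C\varepsilon(y+\sigma)/\sigma$.

After a lower exit, the distance from $H$ lies in $[w,2w]$, and (D.2) bounds the remaining cost by $C\varepsilon w/\sigma$. Multiplying by the probability of that exit completes the proof. $\square$

### D.2 Simulating LLMs with Other LLMs

A *tape* is a Brownian motion $X$ started at zero, with unit variance and with drift $1/2$ under $A$ and $-1/2$ under $B$. Given $\theta$, it is independent of all other randomness. Its likelihood ratio up to an almost surely finite stopping time $T$ is $e^{X_T}$.

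A *segment of type $j$* runs from a stopping time until the increment of $X$ first reaches $u_j$ or $-d_j$. Let $\Delta$ be its duration. Given the past, a segment has three properties.

**(T1)** Its terminal increment has the law of $\ell_j$ under each hypothesis, and $\mathbb E_\theta\Delta=2I_{j,\theta}$. Under $A$, this follows from (1) and optional stopping for $e^{-X_t}$ and $X_t-t/2$.

**(T2)** Given its terminal increment, its law is the same under $A$ and $B$. Indeed, its likelihood ratio depends only on that increment.

**(T3)** $\mathbb E_\theta\Delta^2\le CI_{j,\theta}^2$. If $r_j\le1$, then from any point the segment ends within time $r_j^2$ with probability at least $1/C$, so $\mathbb E_\theta\Delta^2\le Cr_j^4$. If $r_j>1$, then under $A$ the duration is at most the first passage time to $u_j$, whose second moment is $4u_j^2+8u_j$. Lemma A.1 gives the claim in both cases.

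A *reader* is a policy, with finite expected query count, that obtains the outputs of certain *designated* LLMs by cutting consecutive segments from a tape. It queries its other LLMs directly. By (T1), its output history has the same law as under direct querying.

A *writer* covers the same tape with consecutive segments of its own. The type of each is determined by the value of $X$ at its start. A new segment is written only when the reader needs to move beyond the part already written. By (T2), a writer segment can be produced without knowing $\theta$: query the corresponding LLM, and then draw the path from its conditional law. By the strong Markov property, the concatenated paths have the law of the tape.

A reader and a writer thus form a randomized procedure that pays only for the direct queries and the writer's queries. Suppose that the tape is finally read up to time $T$ and written up to time $T'$. The actual posterior log-odds then equals the reader's state plus the *overhang* $D:=X_{T'}-X_T$. With several tapes, the overhangs add.

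**Lemma D.2.** *Let $0<\varepsilon\le1$ and $\kappa_A,\kappa_B>0$. Suppose that every writer type $j$ satisfies $\kappa_\theta I_{j,\theta}\le C\varepsilon^2$ for both $\theta$. Let $Q_\theta$ and $Q'_\theta$ be the $\mathbb P_\theta$-expected sums of $\kappa_\theta I_{j,\theta}$ over the reader's and the writer's segments, respectively.*

1. $Q'_\theta\le(1+\varepsilon)Q_\theta+C\varepsilon$.
2. *Let $\mathcal F$ consist of the reader's final history and the parts of all tapes that it has read. Suppose that its final state is at least $H$, and that the last writer segment on a given tape has type $j$. Then that tape's overhang satisfies $\mathbb E[\min\{D^-,2H\}\mid\mathcal F]\le2\sigma_j$. The mirror statement holds at $-H$.*

*Proof.* For part 1, fix $\theta$ and suppress it. By (T1), $Q=\kappa\mathbb ET/2$. Let $\Delta_1,\dots,\Delta_n$ be the durations of the first $n$ writer segments, with $\Delta_i=0$ if segment $i$ is not written. Put $Q'_n=\frac\kappa2\mathbb E\sum_{i\le n}\Delta_i$.

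All written segments except the last lie in $[0,T]$, so $\sum_i\Delta_i\le T+(\sum_i\Delta_i^2)^{1/2}$. Whether a segment is written is decided before it starts. Hence (T1) and (T3) give $\kappa^2\mathbb E\sum_i\Delta_i^2\le C\varepsilon^2Q'_n$. By Jensen's inequality,
$$Q'_n\le Q+C\varepsilon\sqrt{Q'_n}\le Q+\frac\varepsilon2Q'_n+C\varepsilon.$$
Rearrange and let $n\to\infty$.

For part 2, note that $j$ is $\mathcal F$-measurable. If $r_j\le1$, then $|D|\le r_j=\sigma_j$. Suppose that $r_j>1$, so $\sigma_j=1$. Given $\mathcal F$ and $A$, the unread part of the tape is a Brownian motion with drift $1/2$. It ever falls $z$ below its starting value with probability $e^{-z}$, so $\mathbb E_A[D^-\mid\mathcal F]\le1$. The posterior log-odds given $\mathcal F$ is the reader's state, so $\mathbb P(B\mid\mathcal F)\le\alpha$. The required expectation is at most $1+2H\alpha\le2$. $\square$

**Lemma D.3 (A synthetic LLM).** *Suppose that $G=\{j:c_j\le\varepsilon^2\}$ is nonempty. Put $\kappa_\theta=\min_{j\in G}c_j/I_{j,\theta}$, and let $a,b\in G$ attain $\kappa_A,\kappa_B$.*

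1. *There is an LLM $o$, not necessarily in the library, with $\varepsilon^2/C\le\kappa_\theta I_{o,\theta}\le C\varepsilon^2$ for both $\theta$.*
2. *The writer that uses $a$ when $X\ge0$ and $b$ when $X<0$ pays at most $Q'_\theta+C\varepsilon^2$ in expectation under $\theta$.*

*Proof.* By Lemma A.1(3),
$$|c_j/I_{j,A}-c_j/I_{j,B}|\le C\varepsilon^2\ \text{ for }j\in G,\qquad\text{and hence}\qquad|\kappa_A-\kappa_B|\le C\varepsilon^2.\tag{D.3}$$

For part 1, put $t_\theta=\varepsilon^2/\kappa_\theta$, so that $|1/t_A-1/t_B|\le C$. If $\max_\theta t_\theta\ge1$, then $\min_\theta t_\theta\ge1/C$, and we take $u_o=\max\{1,t_A\}$ and $d_o=\max\{1,t_B\}$. Otherwise $t_A/t_B\in[1/C,C]$, and we take $u_o=d_o=\sqrt{t_A}/2$. In both cases, Lemma A.1 shows that $I_{o,\theta}/t_\theta\in[1/C,C]$.

For part 2, work under $A$. A query to $a$ costs exactly $\kappa_AI_{a,A}$. A query to $b$ has excess cost $c_b-\kappa_AI_{b,A}$. This excess is at most $\varepsilon^2$, and by (D.3) it is also at most $C\varepsilon^2I_{b,A}$. By Lemma A.1(2), it is therefore at most $C\varepsilon^2\sigma_b^2$.

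Let the writer continue forever. Along its segment endpoints, $e^{-X/2}$ is a nonnegative supermartingale started at one. By Lemma A.1(1), each segment begun at $X<0$ lowers it by at least $\sigma_b^2/50$ in expectation. There are thus at most $50/\sigma_b^2$ such segments in expectation, and the total excess is at most $C\varepsilon^2$. $\square$

### D.3 Proof of Theorem 3

Fix an integer $m\ge1$, and put $\varepsilon_i=2^{i-m}$ for $0\le i\le m$. For $i<m$, let $G_i=\{j:c_j\le\varepsilon_i^2\}$. When this set is nonempty, let $\kappa_{i,\theta}$, $a_i$, $b_i$ and $o_i$ be given by Lemma D.3.

We define auxiliary problems, each of which allows quitting.

- Problem $-1$ has the original library.
- Problem $i$, for $0\le i<m$, has the original LLMs outside $G_i$. If $G_i\ne\emptyset$, it also has $o_i$, at price $\kappa_{i,\theta}I_{o_i,\theta}$ under $\theta$.
- Problem $m$ has no LLMs.

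Let $W_i$ be the value function of problem $i$. Then $W_i\le1$ and $W_{-1}\le V$.

**Step 1: Comparing consecutive problems.** We show that
$$W_i(x)\le W_{i-1}(x)+C\varepsilon_i\qquad\text{for all }x\text{ and }0\le i\le m.\tag{D.4}$$
This is immediate for $i=m$, since $\varepsilon_m=1$. If $i<m$ and $G_i=\emptyset$, the two problems coincide.

Otherwise, take an optimal policy for problem $i-1$ as the reader. Designate its LLMs that belong to $G_i$, together with $o_{i-1}$ if present, and let $o_i$ be the only writer type. Every designated LLM $j$ has price at least $\kappa_{i,\theta}I_{j,\theta}$ under $\theta$. For $o_{i-1}$, this holds because $\kappa_{i,\theta}\le\kappa_{i-1,\theta}$. Thus $p(x)Q_A+q(x)Q_B$ is at most the reader's expected spending on designated LLMs, which is at most one. By Lemma D.2(1), paying the writer instead adds at most $C\varepsilon_i$.

If the reader quits, we quit. If it stops at the upper boundary while the actual state lies in $(-H,H)$, the shortfall is at most $\min\{D^-,2H\}$. By Lemmas D.1 and D.2(2), finishing with $o_i$ and the quit option adds at most $C\varepsilon_i$ in expectation. The lower boundary is symmetric. This proves (D.4).

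**Step 2: A policy of bounded depth.** Every query in problem $i<m$ costs at least $\varepsilon_i^2/C$. From any state, a deterministic stationary optimal policy $\pi_i$ therefore makes at most $C/\varepsilon_i^2$ queries in expectation. By Markov's inequality, there is an integer $n_i\le C/\varepsilon_i^2$ such that, from any state, $\pi_i$ makes $n_i$ or more queries with probability at most $1/4$.

Define a phased policy as follows. Start phase $0$ at state zero. In phase $i<m$, follow $\pi_i$. If it has neither stopped nor quit after $n_i$ queries, enter phase $i+1$. In phase $m$, quit.

Let $\mathcal E_i$ be the event that phase $i$ is entered, and let $x_i$ be the entering state. Then $\mathbb P(\mathcal E_i)\le4^{-i}$. The expected cost of phase $i<m$ is
$$\mathbb E\big[\mathbf 1_{\mathcal E_i}W_i(x_i)-\mathbf 1_{\mathcal E_{i+1}}W_i(x_{i+1})\big].$$
Summing over the phases and using (D.4), the total expected cost is
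$$W_0(0)+\sum_{i=1}^m\mathbb E\big[\mathbf 1_{\mathcal E_i}(W_i-W_{i-1})(x_i)\big]\le V(0)+C\sum_{i=0}^m4^{-i}\varepsilon_i\le V(0)+C\varepsilon_0.\tag{D.5}$$

The phased policy is a deterministic binary tree of depth at most $\sum_in_i\le C4^m$. Let $S$ consist of the original LLMs that occur in this tree, all the $a_i$ and $b_i$, and the two capped specialists of Definition 2. Then
$$|S|\le\exp(C_34^m)\tag{D.6}$$
for an absolute constant $C_3$.

**Step 3: Implementation with the portfolio $S$.** Take the phased policy as a reader, with the synthetic LLMs designated. In phase $i$, it reads $o_i$ from a fresh tape, written by $a_i$ and $b_i$ as in Lemma D.3(2). These writer types satisfy $\kappa_{i,\theta}I_{j,\theta}\le c_j\le\varepsilon_i^2$. The reader ignores all overhangs, so it follows the tree of Step 2 with the same probabilities.

Condition on the reader's history on entering phase $i$. Its expected nominal spending on $o_i$ in this phase is $p(x_i)Q_A+q(x_i)Q_B\le W_i(x_i)\le1$. By Lemmas D.2(1) and D.3(2), the writer's expected cost exceeds this amount by at most $C\varepsilon_i$.

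If the reader quits, run the capped sign policy from the actual state. Its expected cost is at most one, which (D.5) already includes.

If the reader stops at the upper boundary in phase $i$, at most $i+1$ tapes have been used. If none has been used, the actual test has also ended. Otherwise, let $D_l$ denote their overhangs. Among their last writer types, choose $j$ with the largest $\sigma_j$. Then $j\in S$ and $c_j\le\varepsilon_i^2$.

If the actual state lies in $(-H,H)$, its shortfall is at most $\sum_l\min\{D_l^-,2H\}$. By Lemma D.2(2), this sum has conditional mean at most $2(i+1)\sigma_j$. We finish as in Lemma D.1, running the capped sign policy in place of quitting. The conditional expected cost is at most $C(i+1)\varepsilon_i$. The lower boundary is symmetric.

This procedure queries only LLMs in $S$ and ends with the actual state outside $(-H,H)$. Adding its extra costs to (D.5) gives
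$$V_S(0)\le V(0)+C\sum_{i=0}^m(i+1)4^{-i}\varepsilon_i\le V(0)+C2^{-m}\le(1+C2^{-m})V(0),$$
where the last step uses $V(0)=1/19$.

**Step 4: Choice of $m$.** If $k\ge\exp(4C_3)$, take the largest $m$ with $\exp(C_34^m)\le k$. Then $|S|\le k$ by (D.6), and $2^{-m}\le C/\sqrt{\log k}$. For $2\le k<\exp(4C_3)$, Proposition 1 gives $\Gamma_k(\alpha)\le7$, which is covered by enlarging $C_2$. $\square$
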